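# Exactly optimal memory-efficient array redistribution with collective operations

Claude

*Autonomous unpublished manuscript*

## Abstract

Programs that run on a mesh of accelerators often have to change how an array is tiled across devices. Rink, Paszke, Vytiniotis and Schmid showed that four collective operations can do this without forming a tile larger than both the source and the target tile. In their cost model, the resulting communication exceeds the optimum by at most the size of a target tile.

We remove this additive term. For the same operations and costs, every redistribution has an exactly optimal solution that is in normal form, meets the memory bound, and uses at most one permutation. This holds for single-axis and for multi-axis collectives. For single-axis collectives we also determine the optimal cost explicitly and find an optimal sequence in polynomial time, on arbitrary meshes. For multi-axis collectives the problem is NP-hard when the rank of the array is unbounded.

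## 1 Introduction

In single-program-multiple-data computations, each array is cut into tiles that are assigned to the devices of a mesh. Consecutive operations may need different tilings, and the compiler must then insert a *redistribution*. A portable way to implement it is to compose the collectives `dynslice`, `alltoall`, `allpermute` and `allgather`. A good composition transfers little data and keeps its intermediate tiles small.

Rink, Paszke, Vytiniotis and Schmid [1] formalized this task. Their main theorem says that the two goals are nearly compatible: some memory-efficient sequence costs at most one target tile more than the cheapest unconstrained sequence. The extra term pays for a permutation that their analysis leaves out of the optimization. It can be substantial. Section 3 gives problems on which their shortest-path method costs almost twice the optimum. We know of no later work that removes the term.

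We work with the collectives and the cost model of [1] and make the following contributions.

- We prove that the memory bound costs no communication. Every sequence can be replaced by one in normal form that has at most one permutation and is no more expensive. (Section 4)
- For single-axis collectives, the setting in which [1] proves its main theorem, we give a formula for the optimum and a polynomial-time synthesis algorithm. The main ingredient is a rigidity lemma for sequences without permutations. (Section 5)
- For multi-axis collectives, we show that exact synthesis is NP-hard for unbounded rank, even when all mesh axes have size two. For fixed rank, and up to equivalence of device assignments, we solve it in time almost linear in the number of devices. (Section 6)

## 2 Background and motivation

We recall the model of [1], using tile indices in place of base offsets.

### 2.1 Types, grids and placements

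A *mesh* is a finite set of axes. As in [1], axes have been factored so that their sizes are prime. The product of the sizes is the number $N$ of devices. A *device map* $\phi$ is a bijection from mesh coordinates to the set $D$ of devices.

Fix an array of shape $(s_1,\dots,s_r)$ and size $Z=\prod_i s_i$. For a word $w$ of distinct axes, let $|w|$ be the product of their sizes. Let $[w]\in\{0,\dots,|w|-1\}$ be the mixed-radix number whose digits are their coordinates. We write the most significant axis first, which reverses the convention of [1]. The empty word $\varepsilon$ has $|\varepsilon|=1$ and $[\varepsilon]=0$.

A *type* is a tuple $\tau=(w_1,\dots,w_r)$ of words in which no axis occurs twice and $|w_i|$ divides $s_i$.

A *grid* is a tuple $n$ of positive integers such that $n_i\mid s_i$ and $|n|:=\prod_i n_i$ divides $N$. We call $n_i$ the *count* of dimension $i$ and $Z/|n|$ the *local size*. The grid of $\tau$ is $(|w_1|,\dots,|w_r|)$.

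A *placement* with grid $n$ is a map
$$t:D\to\prod_i\{0,\dots,n_i-1\}$$
that takes every value equally often. Device $d$ holds the tile with index $t(d)$.

A *device assignment* $\langle\phi,\tau\rangle$ has the placement $t_i(d)=[w_i](\phi^{-1}(d))$. Two assignments are *equivalent* if they have the same placement.

### 2.2 Collective operations

A *step* is one of the following transitions between placements. Here $a\ge2$ and $i\ne j$. Entries that are not mentioned stay unchanged, and the result must again have a valid grid.

| Step | Effect on the grid | Effect on the placement |
|---|---|---|
| `dynslice` $\mathsf S_j(a)$ | $n_j'=an_j$ | any placement with $\lfloor t_j'/a\rfloor=t_j$ |
| `allgather` $\mathsf G_i(a)$ | $n_i'=n_i/a$ | $t_i'=\lfloor t_i/a\rfloor$ |
| `alltoall` $\mathsf A_{ij}(a)$ | $n_i'=n_i/a,\ n_j'=an_j$ | $t_i'=\lfloor t_i/a\rfloor,\ t_j'=at_j+(t_i\bmod a)$ |
| `allpermute` | none | any placement |

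A `dynslice` is free. Every other step costs the local size of its result [1, Fig. 11]. In the *single-axis model* the factor $a$ must be prime. In the *multi-axis model* [1, §7.1] it is arbitrary.

A *problem* consists of two types $\tau_1,\tau_2$ and a device map $\phi$. We write $u,v$ for the grids of the two types and $L_1,L_2$ for their local sizes. A *solution* is a sequence of steps from the placement of $\langle\phi,\tau_1\rangle$ to that of $\langle\phi,\tau_2\rangle$. Its cost is the sum of the costs of its steps.

The rules of [1, Fig. 10] induce these steps, but they also keep track of the assignment:

- A `dynslice` appends unused axes to a word and keeps the device map.
- An `allgather` or `alltoall` moves selected axes to the end of their word and chooses a device map that leaves the placement unchanged. It then deletes these axes or appends them to another word.
- An `allpermute` leads to any assignment with the same grid.

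A derivation from $\langle\phi,\tau_1\rangle$ to $\langle\phi,\tau_2\rangle$ under these rules is a *strict solution*. Every strict solution is a solution. We treat both notions, since placements describe where the data is, while the theorem of [1] is stated for strict solutions.

### 2.3 Normal forms and the known bound

Call `alltoall` and `allpermute` steps *flat*. A sequence is *normal* if it consists of slices, then flat steps, then gathers. Along a normal solution the local size falls, stays constant, and rises. It therefore never exceeds $\max(L_1,L_2)$.

The Near Optimality Theorem [1, Theorem 6.7] states the following. If $\sigma$ is a cheapest strict solution, then there is a strict solution $\sigma'$, normal apart from a possible final `allpermute`, with
$$\operatorname{cost}(\sigma')\le\operatorname{cost}(\sigma)+L_2. \tag{1}$$

The synthesizer of [1] finds a cheapest path between the two grids and adds a permutation if one is needed. It places this permutation before the final gathers, where it is cheaper [1, §7.3].

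## 3 Challenge: paying for permutations

Even a well-placed permutation can make a cheapest path between grids a poor choice.

**Example 3.1.** Let $q$ be an odd prime. Take the mesh $\{\mathtt x:2,\ \mathtt y:2,\ \mathtt z:q\}$, the shape $(4,2q)$, and the types
$$\tau_1=(\mathtt{xy},\varepsilon),\qquad \tau_2=(\mathtt y,\mathtt x).$$
Then $L_1=L_2=2q$.

In either model, the unique cheapest path from grid $(4,1)$ to grid $(2,2)$ is the single step $\mathsf A_{12}(2)$. To see this, note that cheapest paths are normal (Lemma 4.2 below). A normal path needs an `alltoall` because $8\nmid N$, and its last step alone costs $2q$.

This step leaves $t_1=\mathtt x$, so a permutation is required. The total cost is $4q$ wherever the permutation is put. In contrast, the solution
$$\mathsf S_2(q),\quad \mathsf A_{12}(2),\quad \texttt{allpermute},\quad \mathsf G_2(q)$$
costs $0+2+2+2q$. The shortest-path method thus loses $L_2-4$, and the ratio of the two costs tends to $2$.

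So the permutation has to be priced during the optimization. We must then compete with solutions that avoid permutations altogether, which raises two difficulties.

First, such a solution may take a detour through large tiles and arrive at exactly the right placement. Removing the detour can spoil the placement. We will show that the removal always saves enough to pay for a repair.

Second, intermediate placements need not come from a type under the original device map. If $\mathtt x$ has size $2$ and $\mathtt y$ has size $3$, an `alltoall` with factor $2$ applied to the word $\mathtt{xy}$ transfers the digit $(3\mathtt x+\mathtt y)\bmod 2$. This digit is not a mesh coordinate. Several such steps might conceivably combine into a shortcut. We will rule this out for the single-axis solutions that matter.

## 4 Exact optimality of normal forms

The results of this section hold in both models. Here and below, full proofs are in Appendix A.

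### 4.1 Walks between grids

A *walk* is a sequence of slices, `alltoall` steps and gathers, considered only through their effect on grids. Walks are the weak sequences of [1]. Deleting the permutations from a solution gives a walk from $u$ to $v$.

The *floor* of a walk $W$ is the least local size on it, endpoints included. It is the price of the cheapest permutation that could be inserted into $W$.

The following lemmas refine the peak and edge transformations of [1, Lemmas 4.6, 4.7 and 6.5]. Those transformations were shown not to increase cost. We need a lower bound on what they save.

**Lemma 4.1 (Exchange Lemma).** *Let $W$ be a two-step walk that is not normal. There is a walk $W'$ with the same endpoints such that*
$$\operatorname{cost}(W')+\operatorname{floor}(W')\le\operatorname{cost}(W). \tag{2}$$

The proof splits off the greatest common divisor of the two factors and checks six cases. Costs are integers, so repeated exchanges terminate.

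**Lemma 4.2.** *For every walk $W$ that is not normal, there is a normal walk $W'$ with the same endpoints that satisfies (2).*

### 4.2 From walks to solutions

A normal walk can be executed forwards from the source and backwards from the target. One permutation joins the two parts, in the position suggested in [1, §7.3].

**Lemma 4.3.** *Every normal walk $W$ from $u$ to $v$ is the walk of a strict normal solution with exactly one `allpermute` and cost $\operatorname{cost}(W)+\operatorname{floor}(W)$.*

We can now remove the additive term from (1).

**Theorem 4.4 (Exact Optimality).** *In the single-axis model and in the multi-axis model, for every solution $\sigma$ there is a normal solution $\sigma'$ with at most one `allpermute` and*
$$\operatorname{cost}(\sigma')\le\operatorname{cost}(\sigma).$$
*If $\sigma$ is strict, then $\sigma'$ can be chosen strict. In particular, the unconstrained minimum cost is attained with all local sizes at most $\max(L_1,L_2)$.*

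If $\sigma$ is normal and has no permutation, we keep it. Otherwise the permutation in Lemma 4.3 is paid for, either by the saving in Lemma 4.2 or by a permutation already in $\sigma$.

## 5 Finding optimal single-axis redistributions

Throughout this section all factors are prime. We write $\nu_p$ for the exponent of the prime $p$, and $\Omega$ for the number of prime factors counted with multiplicity.

### 5.1 The cost of a normal form

For a normal walk from $u$ to $v$, let $\hat u$ be the grid after the slices and $\hat v$ the grid before the gathers. The *depth* of the walk is $h=|\hat u|=|\hat v|$. Put
$$M=\gcd(N,Z),\qquad J=\prod_i\operatorname{lcm}(u_i,v_i),\qquad k(h)=\Omega\!\left(\frac{J}{\gcd(J,h)}\right).$$
Call $h$ *admissible* if $\operatorname{lcm}(|u|,|v|)\mid h$ and $h\mid M$. Every depth is admissible.

**Lemma 5.1 (Counting Lemma).**

1. *A normal walk of depth $h$ has at least $k(h)$ `alltoall` steps. Call it* tight *if it has exactly $k(h)$.*
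2. *For every admissible $h$ and every ordering of the prime factors of $h/|v|$, there is a tight walk of depth $h$ whose gathers have these factors in this order.*
3. *If $p$ is the factor of an `alltoall` in a tight walk, then each $\nu_p(n_i)$ is monotone along the whole walk.*

A normal solution is called tight if its walk is tight.

Let $f_q(T)=1+T/q$. A normal solution with $k$ flat steps and gather factors $q_1,\dots,q_\ell$, in this order, costs
$$L_2\cdot(f_{q_\ell}\circ\dots\circ f_{q_1})(k). \tag{3}$$
Indeed, the ratio of accumulated cost to current local size is $k$ before the gathers, and a gather with factor $q$ applies $f_q$ to this ratio.

For positive integers $A$ and $B$, define $\Gamma(k,A,B)$ by the following scan.

1. Start with $T=k$.
2. Go through the prime factors of $A$ and of $B$, with multiplicity, in one non-decreasing list.
3. At a factor $q$ of $A$, replace $T$ by $f_q(T)$. At a factor $q$ of $B$, replace $T$ by $\min(T,f_q(T))$.
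4. Return $T$.

**Lemma 5.2.** *The minimum of (3), over all lists of primes whose product is $Ae$ for some $e\mid B$, equals $L_2\,\Gamma(k,A,B)$.*

The optional factors in $B$ account for over-partitioning, an effect observed in [1, §7.2]. Now put $h_0=\gcd(J,N)$ and
$$C_{\rm perm}=L_2\,\Gamma\big(k(h_0)+1,\ h_0/|v|,\ M/h_0\big).$$

**Lemma 5.3.** *There is a strict normal solution with one `allpermute` and cost $C_{\rm perm}$. Every normal solution of smaller cost is tight and has no `allpermute`.*

### 5.2 Solutions without permutations

Write the source and target words of dimension $i$ as $c_i\alpha_i$ and $c_i\beta_i$, where $c_i$ is their longest common prefix. An axis is *moved* if it occurs in some $\alpha_i$ and in some $\beta_j$.

**Definition 5.4.** The problem is *direct* if the following conditions hold.

- **(D1)** For each $i$ we can write $\alpha_i=\gamma_i\mu_i$ and $\beta_i=\eta_i\lambda_i$, where $\mu_i,\lambda_i$ consist of moved axes and $\gamma_i,\eta_i$ contain none.
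- **(D2)** If $\alpha_i$ and $\beta_i$ are both nonempty, then $\gamma_i$ and $\eta_i$ are empty.
- **(D3)** There is a linear order on the moved axes such that, for each $i$, the reversal of $\mu_i$ followed by $\lambda_i$ is strictly increasing.

In a direct problem one can slice the $\eta_i$, send each moved axis straight to its destination, and gather the $\gamma_i$.

For a direct problem, let $k_1$ be the number of moved axes. Let $h_1=|u|\prod_i|\eta_i|$, which is the product of the sizes of all axes used by at least one of the two types. Call dimension $i$ *idle* if $\mu_i$ and $\lambda_i$ are empty. Put
$$B_1=\gcd\Big(\frac N{h_1},\ \prod_{i\text{ idle}}\frac{s_i}{u_i|\eta_i|}\Big),\qquad C_{\rm dir}=L_2\,\Gamma\big(k_1,\ h_1/|v|,\ B_1\big).$$
If the problem is not direct, put $C_{\rm dir}=\infty$.

**Lemma 5.5.** *A direct problem has a normal solution of cost $C_{\rm dir}$ without `allpermute`. It is induced by a derivation from $\langle\phi,\tau_1\rangle$ to some $\langle\phi',\tau_2\rangle$. If $h_1=|v|$, there is also a strict normal solution of cost $k_1L_2$.*

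The next lemma says that mixed-radix arithmetic produces no further candidates.

**Lemma 5.6 (Rigidity Lemma).** *Suppose that a tight normal solution has no `allpermute`. Then the problem is direct, the solution has $k_1$ `alltoall` steps, and its depth is $h_1e$ for some $e\mid B_1$.*

The proof has three parts. An estimate on interval lengths shows that a dimension must give up all of $\alpha_i$ before it acquires any of $\beta_i$. A Fourier argument shows that the transferred digits carry exactly the information in the moved axes. A monotonicity argument then identifies each digit with a single axis.

### 5.3 The optimum

The input to our algorithms is the list of prime axis sizes, the shape in binary, and the two types. The output is a list of steps. Tables indexed by devices are not part of the output.

**Theorem 5.7.** *In the single-axis model, the minimum cost of a solution is*
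$$\min(C_{\rm perm},\,C_{\rm dir}).$$
*A normal solution of this cost can be found in polynomial time.*

A strict solution must also end with the original device map. This constrains only its last gather.

**Corollary 5.8.** *In the single-axis model, the minimum cost of a strict solution is the least of the following values:*

1. *$C_{\rm perm}$;*
2. *$k_1L_2$, if the problem is direct and $h_1=|v|$;*
3. *$C_{\rm dir}(\tau_1,\tau)+L_2$, for each type $\tau$ obtained by appending one unused axis to a word of $\tau_2$.*

*A strict normal solution of this cost can be found in polynomial time.*

The problem in Example 3.1 violates (D3). It has $h_0=4$, $k(h_0)=1$ and $M=4q$. Its optimum is therefore $2q\,\Gamma(2,1,q)=2q+4$.

## 6 Finding optimal multi-axis redistributions

When one `alltoall` can move many axes, the optimizer must decide how to bundle them. This is a packing problem.

**Theorem 6.1.** *In the multi-axis model, with the rank as part of the input, it is NP-hard to decide whether there is a solution of cost at most a given number. This holds even if all axes have size two, and it also holds for strict solutions.*

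For fixed rank, Theorem 4.4 leaves few walks to consider. For each of them, sorting decides whether a permutation is needed. Let $\Delta(N)=N^{o(1)}$ be the number of divisors of $N$.

**Theorem 6.2.** *In the multi-axis model, for fixed rank $r$, a normal solution of minimum cost (not necessarily strict) can be found in time $N\,\Delta(N)^{O(r^2)}$ times a polynomial in the input length.*

## 7 Discussion

Theorem 4.4 shows that the memory-constrained problem of [1] has the same optimum as the unconstrained one. A synthesizer therefore loses nothing by considering only normal forms with at most one permutation.

Optimality here is relative to the four collectives and the costs in Section 2.2. The Exchange Lemma uses the values of these costs, and we make no claim for models with latency or network topology. As in [1], memory means tile size and excludes the internal buffers of a collective. We have not measured run times on hardware.

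## 8 Related work

*Synthesis from collectives.* The closest work is [1]. The model, the normal forms, the weak interpretation and the method of normalizing by local exchanges all come from that paper. What we add to its normalization argument is the quantitative saving (2). GSPMD [2] reshards with the same four operations. TensorOpt [3] finds communication sequences by shortest paths, and TAPS [4] and Colossal-Auto [5] use heuristics.

*Device-to-device transfers.* COSTA [6] reduces communication by relabelling processes. Zhuang et al. [7] and Kandadi et al. [8] study resharding between different meshes. Yang [9, Theorem 6.2] computes the optimal bandwidth time of a redistribution in polynomial time, in a fluid network model where only holders and receivers of a block may copy it. These works optimize individual transfers or routes, so their feasible solutions and objectives differ from ours.

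*Combinatorial background.* The relation between mixed-radix representations and shuffles is classical [10]. Condition (D3) resembles the absence of deadlocks in blocks-world planning [11]. The component count in Theorem 6.1 is the familiar argument for settling debts with few transfers [12].

## A Proofs of lemmas and theorems

### Proof of Lemma 4.1

Let $a$ and $b$ be the factors of the two steps. Write $g=\gcd(a,b)$, $a=ga'$ and $b=gb'$. The table lists all two-step walks that are not normal, with their replacements. Steps with factor $1$ are omitted.

| | $W$ | $W'$ |
|---|---|---|
| 1 | $\mathsf G_i(a)\,\mathsf S_i(b)$ | $\mathsf S_i(b')\,\mathsf G_i(a')$ |
| 2 | $\mathsf G_i(a)\,\mathsf S_j(b)$, $j\ne i$ | $\mathsf S_j(b')\,\mathsf A_{ij}(g)\,\mathsf G_i(a')$ |
| 3 | $\mathsf A_{ij}(a)\,\mathsf S_l(b)$, $l\ne i$ | $\mathsf S_l(b)\,\mathsf A_{ij}(a)$ |
| 4 | $\mathsf A_{ij}(a)\,\mathsf S_i(b)$ | $\mathsf S_j(g)\,\mathsf S_i(b')\,\mathsf A_{ij}(a')$ |
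| 5 | $\mathsf G_l(a)\,\mathsf A_{ij}(b)$, $l\ne j$ | $\mathsf A_{ij}(b)\,\mathsf G_l(a)$ |
| 6 | $\mathsf G_j(a)\,\mathsf A_{ij}(b)$ | $\mathsf A_{ij}(b')\,\mathsf G_j(a')\,\mathsf G_i(g)$ |

If $a$ and $b$ are prime, then so are all factors in $W'$.

Let $W$ run from $n$ to $n''$. In every row $W'$ has the same endpoints. Each tuple on $W'$ is integral, each of its entries divides the least common multiple of the corresponding entries of $n$ and $n''$, and its product divides $\operatorname{lcm}(|n|,|n''|)$. The only non-monotone change to check has the form $a'c\to a'b'c\to b'c$, whose middle term is the least common multiple of the other two. Hence every tuple on $W'$ is a grid.

Let $L$ be the local size at $n$, and let $C=\operatorname{cost}(W')+\operatorname{floor}(W')$. Note that $2+a'\le 2a'\le a$ whenever $g,a'\ge2$.

In rows 1 and 2, $W$ costs $aL$ and $W'$ has floor $L/b'$. There are three cases.

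- If $g=1$, then $b'\ge2$ and $C\le(1+a)L/2\le aL$.
- If $g>1$ and $a'=1$, then $C\le2L\le aL$.
- If $g,a'>1$, then $C\le(2+a')L\le aL$.

In rows 3 and 4, $W$ costs $L$ and $C\le2L/b\le L$.

In rows 5 and 6, $W$ costs $2aL$ and $W'$ has floor $L$. If $W'$ has one gather, then $C\le(2+a)L\le2aL$. If it has two, then $g,a'\ge2$ and $C\le(2+a'+a)L\le2aL$. ∎

### Proof of Lemma 4.2

A walk that is not normal has two consecutive steps to which Lemma 4.1 applies. Each replacement strictly lowers the cost, which is a non-negative integer. The process therefore ends in a normal walk $W'$. The last replacement saves at least the floor of the inserted segment. That segment lies on $W'$, so its floor is at least $\operatorname{floor}(W')$. ∎

### Proof of Lemma 4.3

Starting at $\langle\phi,\tau_1\rangle$, execute the slices and `alltoall` steps of $W$ by the rules for assignments. This is possible because axis sizes are prime. For a slice with factor $a$ at grid $n$, the sizes of the unused axes have product $N/|n|$, which is divisible by $a$. For an `alltoall` out of dimension $i$, its factor divides the product $n_i$ of the sizes in word $i$.

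Starting at $\langle\phi,\tau_2\rangle$, undo the gathers of $W$ in reverse order by appending unused axes, keeping $\phi$.

The two assignments obtained have the same grid, whose local size is $\operatorname{floor}(W)$. One `allpermute` joins them. ∎

### Proof of Theorem 4.4

Let $W$ be the walk of $\sigma$.

If $W$ is not normal, Lemma 4.2 gives a normal walk $W'$ with
$$\operatorname{cost}(W')+\operatorname{floor}(W')\le\operatorname{cost}(W)\le\operatorname{cost}(\sigma).$$
Apply Lemma 4.3 to $W'$.

If $W$ is normal and $\sigma$ contains a permutation, that permutation costs at least $\operatorname{floor}(W)$. Apply Lemma 4.3 to $W$.

In the remaining case take $\sigma'=\sigma$. ∎

### Proof of Lemma 5.1

Fix a prime $p$. Put $x_i=\nu_p(\hat u_i)$, $y_i=\nu_p(\hat v_i)$ and $z_i=\max(\nu_p(u_i),\nu_p(v_i))$. Dimension $i$ receives at least $(y_i-x_i)^+$ of the `alltoall` steps with factor $p$. Their total number is therefore at least
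$$\sum_i(y_i-x_i)^+=\sum_i\max(x_i,y_i)-\nu_p(h)\ \ge\ \sum_i z_i-\nu_p(h)=\nu_p(J)-\nu_p(h). \tag{4}$$
Taking positive parts and summing over $p$ proves part 1.

For part 2 we choose the exponents $x_i,y_i$ for each $p$.

- If $\nu_p(h)\le\nu_p(J)$, choose $\nu_p(u_i)\le x_i\le z_i$ and $\nu_p(v_i)\le y_i\le z_i$ with $\sum x_i=\sum y_i=\nu_p(h)$. Then $\max(x_i,y_i)=z_i$. Moving factors $p$ from dimensions with a surplus to dimensions with a deficit attains (4).
- Otherwise choose $x_i=y_i$ between $z_i$ and $\nu_p(s_i)$, with sum $\nu_p(h)$. No `alltoall` with factor $p$ is needed.

Admissibility makes these choices possible. The gathers from $\hat v$ to $v$ can be performed in any order.

For part 3, tightness forces the number of `alltoall` steps with factor $p$ to equal every term of (4). So $\max(x_i,y_i)=z_i$, and dimension $i$ receives exactly $(y_i-x_i)^+$ factors $p$. It then sends exactly $(x_i-y_i)^+$.

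If $\nu_p(u_i)=z_i$, it follows that $\nu_p(u_i)=x_i\ge y_i\ge\nu_p(v_i)$ and the exponent never rises. If $\nu_p(v_i)=z_i$, it never falls, by symmetry. ∎

### Proof of Lemma 5.2

The maps $f_q$ are increasing, and $f_q(f_p(T))=1+1/q+T/(pq)$. Hence putting two adjacent factors in non-decreasing order does not increase (3), and it suffices to consider sorted lists.

By induction and monotonicity, the value held by the scan is the minimum over all choices of the optional factors read so far. ∎

### Proof of Lemma 5.3

The number $h_0$ is admissible, because $J\mid Z$ and both $|u|$ and $|v|$ divide $J$ and $N$. For $e\mid M/h_0$, the number $h_0e$ is admissible and $k(h_0e)=k(h_0)$. Lemmas 5.2, 5.1(2) and 4.3 now give a strict normal solution of cost $C_{\rm perm}$.

Consider a normal solution of depth $h$ that has a permutation or is not tight. It has at least $k(h)+1$ flat steps. Its cost is therefore at least (3) with $k=k(h)+1$.

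Suppose that $h_0\nmid h$, and choose $p$ with $\nu_p(h)<\nu_p(h_0)$. Then $hp$ is admissible, $k(hp)=k(h)-1$, and
$$f_p\big(k(hp)+1\big)=1+k(h)/p\le k(h)+1.$$
So replacing $h$ by $hp$, and putting $p$ at the front of the list of gather factors, does not increase the lower bound. Repeat this until $h_0\mid h$. By Lemma 5.2 the bound is then at least $C_{\rm perm}$. ∎

### Proof of Lemma 5.5

Let $e\mid B_1$. Write $e=\prod_{i\text{ idle}}e_i$ with $e_i\mid s_i/(u_i|\eta_i|)$. Since $e\mid N/h_1$, we can choose disjoint words $\xi_i$ with $|\xi_i|=e_i$ from the axes that neither type uses.

First append the $\eta_i$ by slices. By (D2), this only affects dimensions with empty $\alpha_i$. Then append $\xi_i$ in each idle dimension.

Next transfer the moved axes in the order given by (D3). When its turn comes, an axis is last in its current word. By (D2) and (D3), appending it to its destination extends a prefix of the target word. All these steps are valid and keep $\phi$.

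Every word now has its target word as a prefix. The sizes of the surplus axes have product $eh_1/|v|$. Gather them in any order. The resulting type is $\tau_2$. The resulting placement is the target placement, because $\lfloor\lfloor t/a\rfloor/b\rfloor=\lfloor t/(ab)\rfloor$.

Choosing $e$ and the order as in Lemma 5.2 gives cost $C_{\rm dir}$. If $h_1=|v|$, the choice $e=1$ needs no gathers. It keeps $\phi$ throughout and costs $k_1L_2$. ∎

### Proof of Lemma 5.6

Use $\phi$ to regard each axis as a function on $D$. For a uniformly random device, the axes are independent and uniform. So are the indices $t_i$ at any fixed time.

Call a prime *active* if it is the factor of some `alltoall`. By Lemma 5.1(3), its exponent in each count is monotone. The exponent of an inactive prime can only rise during the slices, is constant in the flat phase, and can only fall during the gathers. In particular, $\gcd(u_i,v_i)$ always divides $n_i$.

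A step that multiplies $n_i$ is a *push* on dimension $i$, and a step that divides it is a *pop*. Associate with each device the interval $[t_i/n_i,(t_i+1)/n_i)$. A push replaces this interval by a subinterval, and a pop by a superinterval. Consequently:

> $(\ast)$ As long as $g$ divides $n_i$, the interval stays within one cell $[l/g,(l+1)/g)$.

Apply $(\ast)$ with $g=|c_i|$. At all times
$$t_i=[c_i]\,\frac{n_i}{|c_i|}+\tilde t_i,\qquad 0\le\tilde t_i<\frac{n_i}{|c_i|}.$$
The residual indices $\tilde t_i$ are independent and uniform. They obey the same update rules with counts $n_i/|c_i|$, and they run from $[\alpha_i]$ to $[\beta_i]$. In Steps 1–3, all indices and counts are the residual ones. In particular $u_i=|\alpha_i|$ and $v_i=|\beta_i|$ there, and the observations above remain valid.

**Step 1: if $\alpha_i$ and $\beta_i$ are both nonempty, then $n_i=1$ at some time.**

The first axes of $\alpha_i$ and $\beta_i$ are distinct. Let their sizes be $p$ and $q$, and choose a device on which they equal $0$ and $q-1$. Its interval starts inside $[0,1/p)$ and ends inside $[1-1/q,1)$. If $p=q$, then $p$ always divides $n_i$, which contradicts $(\ast)$. Hence $1/p+1/q\le5/6$.

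Let $g=\gcd(\hat u_i,\hat v_i)$. This number divides $n_i$ throughout the flat phase. By $(\ast)$, some cell $[l/g,(l+1)/g)$ meets both $[0,1/p)$ and $[1-1/q,1)$. Thus $lp\le g-1$ and $(g-1-l)q\le g-1$, so
$$g-1\le(g-1)(1/p+1/q).$$
This forces $g=1$.

It follows that no inactive prime ever divides $n_i$, and that $u_i$ and $v_i$ are coprime. By monotonicity, the pops remove exactly the prime factors of $u_i$, and the pushes introduce exactly those of $v_i$.

Suppose that $n_i$ is never $1$. Then the first push precedes the last pop. The operations on dimension $i$ from the first push to the last pop form $\ell+1$ blocks, for some $\ell\ge0$. Each block is a nonempty run of pushes followed by a nonempty run of pops.

By coprimality, $\alpha_i$ and $\beta_i$ share no axis. Choose a device with $[\alpha_i]=0$ and $[\beta_i]=v_i-1$. Let $K_0,\dots,K_{\ell+1}$ be its intervals at the block boundaries. Then $K_0$ has left endpoint $0$ and $K_{\ell+1}$ has right endpoint $1$. Consecutive intervals overlap in positive length, since both contain the interval reached after the pushes of the block between them. The lengths of the $K_j$ therefore sum to more than $1$.

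On the other hand, the counts at $K_0$ and $K_{\ell+1}$ are coprime and exceed $1$. These two lengths sum to at most $5/6$. For $1\le j\le\ell$, the count at $K_j$ has at least $j$ prime factors from $v_i$ and at least $\ell+1-j$ from $u_i$. One of $u_i,v_i$ is odd, so the remaining lengths sum to at most
$$\sum_{j=1}^{\ell}2^{-j}3^{-(\ell+1-j)}=2^{-\ell}-3^{-\ell}\le\frac16 .$$
The total is at most $1$, a contradiction.

So $n_i=1$ at some time. All pops on $i$ occur before that time and all pushes after it. There is at least one of each, so normality implies that they are all `alltoall` steps.

Split each such dimension into two, one with words $(\alpha_i,\varepsilon)$ that takes the pops, and one with words $(\varepsilon,\beta_i)$ that takes the pushes. Independence, uniformity and monotonicity are preserved.

**Step 2: conditions (D1) and (D2).**

Call a dimension a *sender* if $\alpha_i$ is nonempty, and a *receiver* if $\beta_i$ is nonempty. After the splitting no dimension is both. By monotonicity, every `alltoall` goes from a sender to a receiver. Slices on senders and gathers on receivers use only inactive primes.

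Let $X$ and $Y$ be the placements at the start and at the end of the flat phase.

- For a sender $i$, let $P_i$ be the product of its outgoing factors and $E_i$ the product of its slice factors. Then $\gcd(E_i,P_i)=1$, $P_i\mid u_i$ and $[\alpha_i]=\lfloor X_i/E_i\rfloor$.
- For a receiver $j$, let $P_j$ be the product of its incoming factors and $E_j$ the product of its gather factors. Then $\gcd(E_j,P_j)=1$, $P_j\mid v_j$ and $[\beta_j]=\lfloor Y_j/E_j\rfloor$.

Let $R$ be the list of the digits $t_i\bmod p$ transferred by the `alltoall` steps. It carries the same information as the residues $X_i\bmod P_i$ of the senders. It also carries the same information as the residues $Y_j\bmod P_j$ of the receivers.

Define four subspaces of the inner product space $\mathbb C^D$:

- $\mathcal U$, the functions of the axes in the $\alpha_i$;
- $\mathcal V$, the functions of the axes in the $\beta_j$;
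- $\mathcal M$, the functions of the moved axes;
- $\mathcal R$, the functions of $R$.

The orthogonal projections $\Pi$ onto these spaces are conditional expectations. We claim that
$$\Pi_{\mathcal M}=\Pi_{\mathcal U}\Pi_{\mathcal V}=\Pi_{\mathcal U}\Pi_{\mathcal R}\Pi_{\mathcal V}. \tag{5}$$

The first equality holds because the axes are independent. For the second, let $f\in\mathcal V$. Since $Y_j=P_jX_j+(Y_j\bmod P_j)$, the function $f$ depends only on $R$ and the receivers' indices $X_j$. These indices are independent of the senders' indices, which determine both $R$ and the $[\alpha_i]$. Conditioning $f$ on the senders' indices thus gives a function of $R$, which must be $\Pi_{\mathcal R}f$. Applying $\Pi_{\mathcal U}$ proves (5).

Next, $\Pi_{\mathcal U}$ is injective on $\mathcal R$. A basis of $\mathcal R$ consists of the products $\prod_i\omega_i^{X_i}$ over the senders, where $\omega_i^{P_i}=1$. The remainders $X_i\bmod E_i$ are uniform, independent of one another, and independent of the $[\alpha_i]$. Therefore
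$$\Pi_{\mathcal U}\prod_i\omega_i^{X_i}=\prod_i\Big(\frac1{E_i}\sum_{e=0}^{E_i-1}\omega_i^{e}\Big)\,\omega_i^{E_i[\alpha_i]} .$$
Because $\gcd(E_i,P_i)=1$, none of the sums vanishes, and $\omega\mapsto\omega^{E_i}$ permutes the $P_i$-th roots of unity. Because $P_i\mid u_i$, the images of distinct basis elements are orthogonal. This proves injectivity.

The same argument with $Y$ shows that $\Pi_{\mathcal V}$ is injective on $\mathcal R$. Taking adjoints gives $\Pi_{\mathcal R}\mathcal V=\mathcal R$. Now (5) yields $\dim\mathcal M=\dim\mathcal R$.

For $f\in\mathcal M$, equation (5) gives $f=\Pi_{\mathcal U}\Pi_{\mathcal R}f$. Hence $\|f\|\le\|\Pi_{\mathcal R}f\|$, and so $f\in\mathcal R$. We conclude that $\mathcal M=\mathcal R$.

In particular, for a sender $i$ the residue $X_i\bmod P_i$ is determined by the source placement. If $P_i>1$, this forces $E_i=1$. Otherwise, changing $X_i$ from $0$ to $1$ would change the residue without changing the source tile. Likewise, $P_j>1$ forces $E_j=1$ for a receiver $j$.

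Thus the residues $[\alpha_i]\bmod P_i$ and the moved axes determine each other. Varying only the axes of one word $\alpha_i$, we see that $[\alpha_i]\bmod P_i$ and the moved axes in $\alpha_i$ determine each other. The sizes of these axes therefore have product $P_i$.

Suppose that $\alpha_i$ has an axis that is not moved. Set the last such axis to $1$ and all other axes to $0$. All moved axes vanish, so $P_i\mid[\alpha_i]$. But $[\alpha_i]$ is now the product of the sizes of the later axes, all of which are moved. These must then be all the moved axes of $\alpha_i$.

So $\alpha_i=\gamma_i\mu_i$ with $|\mu_i|=P_i$. In the same way, $\beta_j=\eta_j\lambda_j$ with $|\lambda_j|=P_j$. This is (D1).

A dimension that was split has no slices or gathers. Hence $|\mu_i|=u_i$ and $|\lambda_i|=v_i$, which is (D2).

**Step 3: condition (D3).**

We show by induction on time that each `alltoall` from $i$ to $j$ transfers the last remaining axis of $\mu_i$, and that this is the first missing axis of $\lambda_j$.

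Let $p$ be the factor of the step. Let $\mu$ be the remaining prefix of $\mu_i$ and $\lambda$ the missing suffix of $\lambda_j$. The current index of $i$ is $[\gamma_i\mu]$, and $p$ divides $|\mu|$. The present digit $\delta$ and the later digits entering $j$ spell the number $Y_j\bmod|\lambda|=[\lambda]$. Hence
$$\delta=[\mu]\bmod p=\big\lfloor p\,[\lambda]/|\lambda|\big\rfloor .$$
The right-hand side shows that $\delta$ is non-decreasing in every axis.

Let $z$ be the last axis of size $p$ in $\mu$. Its place value in $[\mu]$ is coprime to $p$. With all other axes fixed, $z\mapsto\delta$ is thus a non-decreasing bijection of $\{0,\dots,p-1\}$. Hence $\delta=z$.

Setting the last axis of $\mu$ to $1$ and all others to $0$ gives $\delta=1$. So $z$ is that last axis.

Moreover, $z$ is a non-decreasing function of $[\lambda]$, so it occurs in $\lambda$. If it were not first, the device on which only the first axis equals $1$ would have larger $[\lambda]$, but smaller $z$, than the device on which only $z$ equals $1$. This completes the induction.

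Order the moved axes by the time of their transfer. In a dimension that was split, Step 1 puts all pops before all pushes. So this order satisfies (D3), and there are exactly $k_1$ `alltoall` steps.

**Step 4: the depth.**

Return to the original dimensions and counts. By Steps 1 and 2, a dimension with nonempty $\mu_i$ has no slices, and one with nonempty $\lambda_i$ has no gathers. Together with (D2), this gives $\hat u_i=u_i|\eta_i|$ for every dimension that is not idle.

For an idle dimension, $\hat u_i=\hat v_i$ divides $s_i$ and is a multiple of $\operatorname{lcm}(u_i,v_i)=u_i|\eta_i|$. Hence $h=h_1e$, where $e$ divides $\prod_{i\text{ idle}}s_i/(u_i|\eta_i|)$. Since $h\mid N$, we obtain $e\mid B_1$. ∎

### Proof of Theorem 5.7

Lemmas 5.3 and 5.5 give the upper bound.

For the lower bound, take an optimal normal solution, which exists by Theorem 4.4. If it costs less than $C_{\rm perm}$, then by Lemma 5.3 it is tight and has no permutation. Lemma 5.6, formula (3) and Lemma 5.2 show that it costs at least $C_{\rm dir}$.

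It remains to bound the running time. Conditions (D1) and (D2) can be read off the words. Condition (D3) asks whether the directed graph that joins consecutive axes of the words named in (D3) is acyclic. Every integer that has to be factored is a product of mesh primes, which are given. Each scan has at most one entry per axis and uses rationals of polynomial length. The constructions in Lemmas 5.1(2), 4.3 and 5.5 also take polynomial time. ∎

### Proof of Corollary 5.8

The first two values are attained by Lemmas 5.3 and 5.5. For the third, when it is finite, Lemma 5.5 gives a derivation to an assignment $\langle\phi',\tau\rangle$ that is equivalent to $\langle\phi,\tau\rangle$. A gather of the appended axis may then choose $\phi$ as its device map. It ends at $\langle\phi,\tau_2\rangle$ and costs $L_2$.

Conversely, take an optimal strict normal solution, using Theorem 4.4, and suppose that it costs less than $C_{\rm perm}$. It is then tight and has no permutation.

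If it has no gather, its depth is $|v|$. Since $|v|$ divides $h_1$, Lemma 5.6 gives $h_1=|v|$ and cost $k_1L_2$.

Otherwise its last gather ends with the device map $\phi$. The placement before that gather is therefore the placement of $\langle\phi,\tau\rangle$ for one of the listed types $\tau$. The preceding steps form a normal solution from $\tau_1$ to $\tau$ with the same depth.

Replacing $\tau_2$ by $\tau$ replaces $J$ by a multiple, so $k(h)$ does not decrease. By Lemma 5.1(1), the shorter solution is still tight. By Lemmas 5.6 and 5.2 it costs at least $C_{\rm dir}(\tau_1,\tau)$.

There is at most one type $\tau$ for each pair of an axis and a dimension. All values can thus be computed in polynomial time. ∎

### Proof of Theorem 6.1

We reduce from 3-PARTITION. An instance consists of positive integers $b,a_1,\dots,a_{3k}$ with $b/4<a_i<b/2$ and $\sum a_i=kb$. The question is whether the $a_i$ can be divided into $k$ groups of sum $b$. This is NP-complete even when the numbers are written in unary [13].

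Take $kb+2$ axes of size two and the following dimensions:

- $3k$ *items*, where item $i$ has size $2^{a_i}$ and carries $a_i$ axes in $\tau_1$ and none in $\tau_2$;
- $k$ *bins* of size $2^b$, each with no axes in $\tau_1$ and $b$ axes in $\tau_2$;
- one *guard* of size $4$, with word $\mathtt{xy}$ in $\tau_1$ and $\mathtt{yx}$ in $\tau_2$.

Both types use all axes and have local size $L=2^{kb}$. The instance has polynomial length. We claim that a solution of cost at most $(3k+1)L$ exists exactly when a partition exists.

Given a partition, send each item to its bin by one `alltoall`. Lemma 4.3 turns this walk into a strict solution of cost $(3k+1)L$.

Conversely, suppose that a solution of at most this cost exists. By Theorem 4.4 we may take it to be normal. Since $|u|=|v|=N$, it has only flat steps, and at most $3k+1$ of them.

Form the multigraph on the $4k+1$ dimensions with one edge per `alltoall`. The product of the counts in each component is conserved. Hence the items in a component sum to $b$ times its number of bins.

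If the solution has a permutation, there are at most $3k$ edges and hence at least $k+1$ components. If it has none, there are at least $k$ components, and the guard is not isolated, because its index changes.

In both cases at least $k$ components contain an item or a bin. Each of them contains a bin, and therefore exactly one. Their items form the required partition. ∎

### Proof of Theorem 6.2

Take an optimal normal solution. We first bound the length of its walk.

Its slices can be merged so that there is at most one per dimension. If two gathers act on the same dimension, postpone the first and merge it with the second. This preserves the final placement and does not increase the cost.

The grids $\hat u$ and $\hat v$ can be joined by at most $r(r-1)$ `alltoall` steps. For each prime, match the surplus factors with the missing ones, and then merge all transfers with the same source and destination. Every exponent changes monotonically, so all intermediate tuples are grids. One further permutation produces the required placement. By optimality, the solution thus has at most $r(r-1)+1$ flat steps.

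It therefore suffices to enumerate the normal walks from $u$ to $v$ with at most $r^2+r+1$ steps. Each step has at most $(r^2+r)\Delta(N)$ possibilities.

For each such walk $W$, Lemma 4.3 attains $\operatorname{cost}(W)+\operatorname{floor}(W)$, and no solution with walk $W$ that uses a permutation is cheaper. It remains to decide whether $W$ can be realized without one.

A tile index $\xi$ of the grid $\hat u$ determines the source tile $F(\xi)$ that contains it. Through the update rules of the remaining steps, it also determines a final tile $G(\xi)$. A realization without permutations amounts to a placement $X$ with grid $\hat u$ such that, for every device $d$, the pair $(F(X(d)),G(X(d)))$ consists of the source and target tiles of $d$.

Such an $X$ exists exactly when the following two multisets agree:

- the pairs $(F(\xi),G(\xi))$, with each $\xi$ taken $N/|\hat u|$ times;
- the pairs of source and target tiles of the $N$ devices.

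Sorting the two lists decides this and, if they agree, provides $X$. The cheapest solution found over all enumerated walks is optimal, and the time bound follows. ∎
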